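\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\Tsf}{{\mathsf T}}
\newcommand{\msf}{{\mathsf m}}
\newcommand{\qsf}{{\mathsf q}}
\newcommand{\Kc}{{\mathsf K}_{\rm c}}
\newcommand{\Nr}{{\mathsf N}_{\rm r}}
\newcommand{\Rlin}{\Rsf^{\star}_{\rm lin}}
\newcommand{\Fb}{{\bf F}}
\newcommand{\fb}{{\bf f}}
\newcommand{\Ec}{{\mathcal E}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\avg}{\operatorname{avg}}
\allowdisplaybreaks

\begin{document}

\title{Fundamental Limits of Linear Schemes for Distributed Linearly Separable Computation with Two Copies per Dataset}
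\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed linearly separable computation, a master requests $\Kc$ random linear combinations of $\Ksf$ messages from $\Nsf$ workers, each of which computes $\Msf$ of the messages. The communication cost has been studied closely under the cyclic data assignment. Much less is known about its minimum over all assignments, for which the available converse bounds with long messages are cut-set bounds.

This paper treats the case $\Msf=2\Ksf/\Nsf$, where a dataset is stored twice on average and there is at most one straggler. Let $\Ksf/\Nsf\le\Kc\le\Ksf$ and $\beta=\log\Kc/\log\Ksf$. We prove that the minimum cost of linear schemes, over all assignments and all message lengths, lies between $\Nsf\Msf^{\beta/60-o(1)}$ and $21\Nsf\Msf^{O(\beta)}$, where the $o(1)$ term vanishes as $\Msf$ grows. The cyclic assignment costs $\Theta(\Nsf\Msf)$ throughout this range.

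The main contribution is the lower bound, which can exceed the cut-set bound by a polynomial factor. For example, in large systems with $\Nsf$ even, $\Kc=\lceil\Ksf^{2/3}\rceil$ and $\Msf\le\Ksf^{1/60}$, the cut-set bound is at most $4\Nsf$, whereas every linear scheme under every assignment costs at least $\Nsf\Msf^{1/2-o(1)}$. The proof shows that an efficient scheme must create aligned subspaces when its demands are resampled, and amplifies this alignment through tensor products.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Storing a dataset at several workers protects a distributed computation against stragglers~\cite{tandon}, and it also allows the workers to send less~\cite{yeabbe}. Distributed linearly separable computation, formulated by Wan, Sun, Ji and Caire~\cite{wan1}, is a general model for this tradeoff. Each of $\Ksf$ datasets produces a message of $\Lsf$ symbols, and a master wants $\Kc$ linear combinations of the messages. Each of $\Nsf$ workers stores $\Msf=\frac{\Ksf}{\Nsf}(\Nsf-\Nr+\msf)$ datasets, and the answers of any $\Nr$ workers must suffice. The basic question is how small the communication cost can be when both the assignment and the code are optimized.

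The existing results may be grouped as follows.
\begin{itemize}
\item {\it One combination.} The case $\Kc=1$ is gradient coding. The optimal cost is $\Nr/\msf$, and the cyclic assignment attains it~\cite{tandon,yeabbe}.

\item {\it Several combinations, cyclic assignment.} The optimal cost for $\msf=1$ was found in~\cite{wan1}, and a converse for general $\msf$ was given in~\cite{wan2}. Huang, Wan, Sun, Ji, Qiu and Caire~\cite{huang} proposed an interference alignment scheme within a factor of $2$ of that converse. They proved its decodability in special cases and checked it numerically for $\Nsf\le60$. They also compared it with the repetition assignment, and left other combinatorial assignments to future work.

\item {\it Several combinations, general assignment.} When messages cannot be divided into sub-messages, Namboodiri, Peter, Malak and Elia~\cite{namboodiri} determined the optimal worst-case cost of linear schemes within a constant factor by counting parameters. Their model has no stragglers and an unrestricted number of workers. For long messages, the converse bounds in~\cite{wan1,zhang} are cut-set bounds. Xu and Ge~\cite{xuge} showed that, on such networks, the strong-partition bound of network function computation reduces to the cut-set bound for MDS demand matrices.
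\end{itemize}

Long messages are what makes a converse difficult. The number of coefficients in a linear code grows with $\Lsf^2$, while the demand matrix always has $\Kc\Ksf$ entries, so counting parameters says nothing. The conclusion of the count is in fact false for long messages, as Theorem~\ref{thm:ach} shows. The cut-set bound, in turn, is weak for any assignment that expands well. It is therefore natural to ask whether, with long enough messages, some assignment comes close to the cut-set bound.

We answer this question for linear schemes with $\Nsf-\Nr+\msf=2$. This is the smallest replication at which datasets can be shared. It covers the case of one straggler at minimum computation cost, whose optimum was left open in~\cite{wan1}, and the case $\msf=2$ without stragglers, which is the running example of~\cite{huang}.

\subsection{Main Contributions}
All of the following results assume $\Msf=2\Ksf/\Nsf$.
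\begin{itemize}
\item We prove a converse for linear schemes that holds for every assignment and every message length (Theorem~\ref{thm:conv}). If $\Kc\ge\Msf^{10}\Ksf^{1/j}$ for an integer $j\ge1$, the cost is at least $\Nsf\Msf^{1/j-o(1)}$. The assignment may depend on the demand, and the encoders need only be linear over the prime subfield.

\item We show that this converse can exceed the cut-set bound by a polynomial factor (Corollary~\ref{cor:gap}). The answer to the question above is thus negative for linear schemes.

\item We give a scheme showing that, for $\Kc\ge\Ksf/\Nsf$, the exponent of $\Msf$ in the converse is correct up to an absolute constant factor (Theorem~\ref{thm:ach} and Corollary~\ref{cor:main}). In this range, as $\Msf\to\infty$, linear schemes achieve cost $\Nsf\Msf^{o(1)}$ if and only if $\Kc=\Ksf^{o(1)}$.
\end{itemize}

Gaps to the cut-set bound are known in neighboring problems. Sun~\cite{sun} found a three-user linear computation problem with zero-error cost $2$ and cut-set bound $3/2$. He also showed that codes linear over the prime subfield can beat codes linear over the whole field, which is why we allow them. The transpose of our problem is a storage problem on a graph, of the kind studied in~\cite{lisun}, or a data structure with two probes. Golovnev, Gur and Shinkar~\cite{ggs} improved the cut-set (cell sampling) bound for two-probe data structures whose cells are as large as one answer. Here a cell may be many times larger than an answer. To our knowledge, no unbounded gap was previously known for random demands and unrestricted message length.

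Some ingredients of the proofs are familiar. The passage from random to arbitrary demands is a random self-reduction~\cite{blr}. Lemma~\ref{lem:spread} is an elementary part of the theory of Harder--Narasimhan filtrations~\cite{hn}. Bounding one linear solution by tensoring it with another goes back to Haemers~\cite{haemers}. Lemma~\ref{lem:fresh} and the scheme both draw on coded caching~\cite{man}, and the use of high-dimensional geometry in the scheme was suggested by~\cite{ams}.

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. Section~\ref{sec:conv} proves the converse and Section~\ref{sec:ach} describes the scheme. Section~\ref{sec:concl} concludes. The remaining proofs are in the Appendices.

\subsection{Notation Convention}
System parameters are set in sans-serif, $[n]=\{1,\ldots,n\}$, and $\log$ is to base $2$. For subspaces $U,U'$ we write $\dim(U\mid U')=\dim(U+U')-\dim U'$. Like conditional entropy, this quantity is subadditive in $U$, is nonincreasing in $U'$, and obeys the chain rule.

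\section{System Model}
\label{sec:model}
We use the model of~\cite{wan1,huang}. Let $\Nsf\ge2$ divide $\Ksf$, and let $\Kc\le\Ksf$. Dataset $k\in[\Ksf]$ yields a message $W_k\in\mathbb F_\qsf^{\Lsf}$. The messages are independent and uniform. The demand matrix $\Fb=[\fb_1,\ldots,\fb_\Ksf]$ is uniform on $\mathbb F_\qsf^{\Kc\times\Ksf}$, independent of the messages, and known to everyone. The master wants $\Fb[W_1;\ldots;W_\Ksf]$.

\paragraph*{Data assignment phase}
Worker $n$ receives a set $\mathcal Z_n\subseteq[\Ksf]$ of at most $\Msf=\frac{\Ksf}{\Nsf}(\Nsf-\Nr+\msf)$ datasets. As in~\cite{wan1}, these sets may depend on $\Fb$. Throughout the paper,
\begin{equation}
(\Nr,\msf)\in\{(\Nsf,2),\,(\Nsf-1,1)\},\qquad\text{so that}\quad \Msf=2\Ksf/\Nsf. \label{eq:two}
\end{equation}
Different datasets may have different numbers of copies.

\paragraph*{Computing phase}
Worker $n$ sends $X_n\in\mathbb F_\qsf^{\Tsf_n}$, a function of $\Fb$ and $(W_k:k\in\mathcal Z_n)$. The length $\Tsf_n$ does not depend on $\Fb$. Let $p$ be the characteristic of $\mathbb F_\qsf$. We call a scheme {\it linear} if, for each $\Fb$, every $X_n$ is an $\mathbb F_p$-linear function of the messages. This class includes all $\mathbb F_\qsf$-linear schemes.

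\paragraph*{Decoding phase}
For each $\mathcal A\subseteq[\Nsf]$ with $|\mathcal A|=\Nr$, the master estimates the demand from $\Fb$ and $(X_n:n\in\mathcal A)$. The error probability is the maximum over $\mathcal A$, and the communication cost is $\max_{\mathcal A}\sum_{n\in\mathcal A}\Tsf_n/\Lsf$.

\paragraph*{Objective}
A cost $\Rsf$ is achievable if there are schemes of cost at most $\Rsf$ whose error probability vanishes as $\qsf\to\infty$. The length $\Lsf$ may depend on $\qsf$ in any way. We write $\Rlin$ for the infimum of the costs achievable by linear schemes under arbitrary assignments. We write $\Rsf^\star_{\rm cyc}$ for the infimum over all schemes under the cyclic assignment, in which dataset $k$ goes to workers $k$ and $k-1$ modulo $\Nsf$.

\begin{thm}[\cite{wan2}; see also {\cite[Theorem 1]{huang}}]
Let $\mathsf u=\lceil\Kc\Nsf/\Ksf\rceil$. If $\Kc\le\frac{\Ksf}{\Nsf}(\Nr-\msf+1)$, then $\Rsf^\star_{\rm cyc}\ge\Nr\Kc/(\msf+\mathsf u-1)$. Otherwise $\Rsf^\star_{\rm cyc}\ge\Kc$.
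\end{thm}

Under~\eqref{eq:two} and for $\Kc\ge\Ksf/\Nsf$, this gives $\Rsf^\star_{\rm cyc}\ge\Ksf/6=\Nsf\Msf/12$. In this range the cyclic assignment saves at most a constant factor over sending every message uncoded.

The {\it cut-set bound} consists of the inequalities
\begin{equation}
\sum_{n\in\mathcal A:\ \mathcal Z_n\cap\mathcal S\ne\emptyset}\Tsf_n\ \ge\ \min\{\Kc,|\mathcal S|\}\,\Lsf,
\qquad \mathcal S\subseteq[\Ksf],\quad |\mathcal A|=\Nr. \label{eq:cut}
\end{equation}
Let $\Rsf_{\rm cut}$ be the least cost that~\eqref{eq:cut} allows, minimized over all assignments.

\section{Main Results}
\label{sec:main}

\begin{thm}[Converse]
\label{thm:conv}
Assume~\eqref{eq:two}. Let $j$ be a positive integer, and let $\Msf_0$ be a real number with $2\le\Msf_0\le\Msf$ and $\Kc\ge\Msf_0^{10}\,\Ksf^{1/j}$. Then
\begin{equation}
\Rlin\ \ge\ \Nsf\,\Msf_0^{1/j}\;2^{-6\sqrt{\log\Msf_0}-10}.
\end{equation}
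\end{thm}

\begin{thm}[Achievability]
\label{thm:ach}
Assume~\eqref{eq:two}. There is an absolute constant $C$ such that
\begin{equation}
\Rlin\ \le\ 21\,\Nsf\,(2\Kc+\Msf)^{C\log\Msf/\log\Ksf}.
\end{equation}
For all sufficiently large $\Lsf$, this bound is met with zero error by an $\mathbb F_\qsf$-linear scheme, for every field and every $\Fb$. The assignment does not depend on $\Fb$.
\end{thm}

The proof gives $C=1.1\times10^5$ and uses very long messages. We have not optimized either, since the scheme serves to show that the converse has the right form. Together, the two theorems give the following, which is proved in Appendix~\ref{app:cor}.

\begin{cor}
\label{cor:main}
Assume~\eqref{eq:two} and $\Ksf/\Nsf\le\Kc\le\Ksf$, and let $\beta=\log\Kc/\log\Ksf$. Then
\begin{equation}
\Nsf\,\Msf^{\beta/60}\,2^{-6\sqrt{\log\Msf}-11}\ \le\ \Rlin\ \le\ 21\,\Nsf\,\Msf^{3C\beta}.
\end{equation}
Along any sequence of such systems with $\Msf\to\infty$, we have $\Rlin=\Nsf\Msf^{o(1)}$ if and only if $\beta\to0$.
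\end{cor}

The cut-set bound does not detect this growth with $\beta$. The next statement is also proved in Appendix~\ref{app:cor}.

\begin{prop}
\label{prop:cut}
Assume~\eqref{eq:two}. If $\Nsf$ is even and $\Kc\le\Nsf/(6\Msf^2)$, then $\Rsf_{\rm cut}\le4\Nsf$.
\end{prop}

Combining it with Theorem~\ref{thm:conv} for $j=2$ and $\Msf_0=\Msf$ gives a polynomial gap.

\begin{cor}
\label{cor:gap}
Assume~\eqref{eq:two}. Let $\Nsf$ be even, $\Kc=\lceil\Ksf^{2/3}\rceil$ and $\Msf\le\Ksf^{1/60}$. For all sufficiently large $\Ksf$,
\begin{equation}
\Rlin\ \ge\ \Rsf_{\rm cut}\,\sqrt{\Msf}\;2^{-6\sqrt{\log\Msf}-12}.
\end{equation}
\end{cor}

\section{Proof of Theorem~\ref{thm:conv}: A Converse Beyond the Cut-Set Bound}
\label{sec:conv}

We first translate a scheme into subspaces on the vertices of a graph. We then introduce aligned families, each of which gives a lower bound on the cost. The main step shows that an efficient scheme turns any aligned family into a much better one. Repeating this step produces a family whose bound the scheme violates.

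\subsection{From a computing scheme to subspaces on a graph}
In this section all subspaces, dimensions and tensor products are over $\mathbb F_p$. Put $H=\mathbb F_\qsf^{\Lsf}$, $h=\dim H$ and $A=H^{\Kc}$. For $\fb=(f_1,\ldots,f_{\Kc})\in\mathbb F_\qsf^{\Kc}$, let
\[
\fb H=\{(f_1v,\ldots,f_{\Kc}v):v\in H\}\subseteq A .
\]
This subspace has dimension $h$ when $\fb\ne0$. The following lemma is proved in Appendix~\ref{app:red}.

\begin{lem}
\label{lem:red}
Suppose that $\Rsf$ is achievable by linear schemes. Then there are $\qsf$, $\Lsf$, one fixed assignment, and numbers $t_n\ge0$ with $\sum_nt_n\le3\Rsf$, with the following property. For every $\Fb$ there are subspaces $V_n(\Fb)\subseteq A$ such that
\begin{equation}
\dim V_n(\Fb)\le t_nh,\qquad \fb_kH\subseteq\sum_{n:\,k\in\mathcal Z_n}V_n(\Fb)\quad\text{for all }k. \label{eq:sub}
\end{equation}
\end{lem}

The core of the converse is the following statement about graphs. We denote the two ends of an edge $k$ by $a$ and $b$.

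\begin{prop}
\label{prop:core}
Let $\Lambda\ge1$ be an integer, $B=2^\Lambda$ and $d=B^\Lambda$. Consider a loopless multigraph whose nonempty edge set $\Ec$ is a disjoint union of $d$ matchings, and which has at most $32|\Ec|/d$ vertices. Suppose that for every choice $\Fb=(\fb_k)_{k\in\Ec}$ of nonzero columns there are subspaces $V_n(\Fb)\subseteq A$ with
\begin{equation}
\dim V_n(\Fb)\le th,\qquad \fb_kH\subseteq V_a(\Fb)+V_b(\Fb)\quad\text{for all }k\in\Ec. \label{eq:graph}
\end{equation}
If $\Kc>d^{10}$ and $(\Kc/d^{10})^j\ge|\Ec|$ for an integer $j\ge1$, then $16B^4t>d^{1/j}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:conv} from Proposition~\ref{prop:core}]
Apply Lemma~\ref{lem:red} to an achievable $\Rsf$, and put $t=24\Rsf/\Nsf$. By~\eqref{eq:sub}, every dataset is stored at least once. There are at most $2\Ksf$ copies in total, so at least $\Ksf/2$ datasets are stored at most twice. Fewer than $\Nsf/8$ workers have $t_n>t$, and they store fewer than $\Ksf/4$ datasets. Hence at least $\Ksf/4$ datasets are stored once or twice, and only at workers with $t_n\le t$.

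Keep these datasets and the workers with $t_n\le t$. Give each worker a twin whose subspace is $0$. A dataset with two copies becomes an edge between its workers. A dataset with one copy becomes an edge between its worker and the twin. The resulting multigraph has at most $2\Nsf$ vertices and maximum degree at most $\Msf$, so greedy coloring splits it into $2\Msf$ matchings.

Let $\Lambda=\lfloor\sqrt{\log\Msf_0}\rfloor$, so that $d\le\Msf_0<2^{2\Lambda+1}d$. Let $\Ec$ be the union of the $d$ largest matchings. Then
\[
\Ksf\ \ge\ |\Ec|\ \ge\ \frac{d}{2\Msf}\cdot\frac{\Ksf}{4}=\frac{d\Nsf}{16},
\]
and Proposition~\ref{prop:core} applies. It gives
$\Rsf>\Nsf d^{1/j}/(384B^4)\ge\Nsf\Msf_0^{1/j}2^{-6\Lambda-10}$.
\end{proof}

The rest of this section proves Proposition~\ref{prop:core}. From now on, a {\it random demand} has independent columns, each uniform on $\mathbb F_\qsf^{\Kc}\setminus\{0\}$. We write $\avg_k$ for the average over $k\in\Ec$. For nonnegative numbers $x_n$ on the vertices, put
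\[
\|x_n\|=\frac{d}{|\Ec|}\sum_nx_n .
\]
All degrees are at most $d$, so $\avg_k(x_a+x_b)\le\|x_n\|$.

\subsection{Aligned families}

\begin{defn}
Subspaces $(S_k)_{k\in\Ec}$ of a space $Y$ are {\it $\rho$-spread} if
\[
\avg_k\dim(U\cap S_k)\le\rho\dim U\quad\text{for every subspace }U\subseteq Y.
\]
A {\it $(w,\rho)$-aligned family} consists of a finite-dimensional space $Y$ and a subspace $Y_n\subseteq Y$ for each vertex $n$, such that
\begin{itemize}
\item $y:=\avg_k\dim(Y_a\cap Y_b)$ is positive and $\|\dim Y_n\|\le wy$;
\item the subspaces $(Y_a+Y_b)_{k\in\Ec}$ are $\rho$-spread.
\end{itemize}
\end{defn}

A small $w$ means that adjacent subspaces overlap substantially. A small $\rho$ means that the family is not concentrated in a small subspace.

\begin{example}
\label{ex:trivial}
Take $Y=Y_n=\mathbb F_p$ for all $n$. Then $y=1$ and $\|\dim Y_n\|\le32$, so this family is $(32,1)$-aligned. It is the starting point of the iteration.
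\end{example}

\begin{lem}
\label{lem:spread}
(i) If $(S_k^{(i)})_k$ is $\rho$-spread in $Y^{(i)}$ for each of finitely many $i$, then $(\bigoplus_iS^{(i)}_k)_k$ is $\rho$-spread in $\bigoplus_iY^{(i)}$.

(ii) Let $(S_k)_k$ and $G$ be subspaces of $\Omega$, and let $\rho>0$. There is a subspace $G^*\supseteq G$ with $\dim G^*\le\dim G+\rho^{-1}\avg_k\dim S_k$ such that the images of the $S_k$ in $\Omega/G^*$ are $\rho$-spread.
\end{lem}

\begin{proof}
(i) For $U\subseteq\bigoplus_iY^{(i)}$, let $U_i$ be the space of $i$th components of those vectors of $U$ whose earlier components vanish. Then $\dim U=\sum_i\dim U_i$ and
$\dim(U\cap\bigoplus_iS_k^{(i)})\le\sum_i\dim(U_i\cap S_k^{(i)})$. Average over $k$.

(ii) Start from $\Omega/G$. As long as some subspace $U$ violates the spread condition, pass to the quotient by $U$. Each such step lowers the average dimension of the images of the $S_k$ by more than $\rho\dim U$.
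\end{proof}

Fix a $(w,\rho)$-aligned family, and define
\[
\Omega=A\otimes Y,\qquad E_k=\fb_kH\otimes(Y_a\cap Y_b),\qquad \sigma=\avg_k\dim E_k=hy .
\]
Tensoring~\eqref{eq:graph} with $Y_a\cap Y_b$ gives
\begin{equation}
E_k\subseteq V_a(\Fb)\otimes Y_a+V_b(\Fb)\otimes Y_b,
\qquad \|\dim(V_n(\Fb)\otimes Y_n)\|\le tw\sigma. \label{eq:tensor}
\end{equation}
The next lemma shows that the $E_k$ cannot be covered by small local subspaces chosen before the demand is known, together with one small common subspace chosen afterwards.

\begin{lem}
\label{lem:fresh}
Let $\Fb$ be a random demand. Let $P_n\subseteq A\otimes Y_n$ be random subspaces, jointly independent of $\Fb$, with $\E\|\dim P_n\|\le z$. Let $G\subseteq\Omega$ be any random subspace. For every real $\nu$ with $0<\nu\le|\Ec|$,
\begin{equation}
\E\,\avg_k\dim(E_k\mid P_a+P_b+G)\ \ge\ \sigma-\frac{z}{\Kc}-\frac{\nu\rho(z+\sigma)}{\Kc}-\frac{\E\dim G}{\nu}. \label{eq:fresh}
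\end{equation}
\end{lem}

\begin{proof}
Put $S_k=P_a+P_b$ and $\Omega_k=A\otimes(Y_a+Y_b)$. Both $S_k$ and $E_k$ lie in $\Omega_k$. The $\Omega_k$ are $\rho$-spread by Lemma~\ref{lem:spread}(i). Let $\mathcal J$ contain each edge with probability $\nu/|\Ec|$, independently of the other edges and of everything else. Put
\[
U=\sum_{l\in\mathcal J}(S_l+E_l),\qquad U_k=\sum_{l\in\mathcal J\setminus\{k\}}(S_l+E_l).
\]
Subadditivity and the chain rule give
\begin{equation}
\dim G+\sum_{k\in\mathcal J}\dim(E_k\mid S_k+G)\ \ge\ \dim\Big(\sum_{k\in\mathcal J}E_k\,\Big|\,\sum_{k\in\mathcal J}S_k\Big)\ \ge\ \sum_{k\in\mathcal J}\dim(E_k\mid S_k+U_k). \label{eq:chain}
\end{equation}

If $\fb^1,\ldots,\fb^{\Kc}$ is a basis of $\mathbb F_\qsf^{\Kc}$, the spaces $\fb^iH\otimes(Y_a\cap Y_b)$ form a direct sum inside $\Omega_k$. Each vector of a uniformly random basis is a uniform nonzero vector. Hence, for every fixed $U'\subseteq\Omega$, the mean of $\dim(E_k\cap U')$ over $\fb_k$ is at most $\dim(\Omega_k\cap U')/\Kc$.

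The space $S_k+U_k$ is independent of $\fb_k$. Its intersection with $\Omega_k$ is $S_k+(U_k\cap\Omega_k)$, and $U_k\subseteq U$. Therefore
\[
\E\dim(E_k\mid S_k+U_k)\ \ge\ \dim E_k-\frac{\E\dim S_k+\E\dim(U\cap\Omega_k)}{\Kc}.
\]
Moreover, $\E\avg_k\dim(U\cap\Omega_k)\le\rho\,\E\dim U\le\rho\nu(z+\sigma)$. Each summand in the first and last sums of~\eqref{eq:chain} is independent of the event $k\in\mathcal J$. Taking expectations in~\eqref{eq:chain} and dividing by $\nu$ gives~\eqref{eq:fresh}.
\end{proof}

As a first application, take $P_n=0$, $G=\sum_nV_n(\Fb)\otimes Y_n$ and $\nu=|\Ec|$. By~\eqref{eq:tensor}, the left side of~\eqref{eq:fresh} is zero and $\dim G\le tw\sigma|\Ec|/d$. Thus every $(w,\rho)$-aligned family satisfies
\begin{equation}
\frac{tw}{d}+\frac{\rho|\Ec|}{\Kc}\ \ge\ 1. \label{eq:product}
\end{equation}

\subsection{An efficient scheme amplifies alignment}

\begin{lem}
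\label{lem:amp}
In the setting of Proposition~\ref{prop:core}, suppose that there is a $(w,\rho)$-aligned family with $8tw\le d$. Then there is an $(8B^4tw,\rho')$-aligned family for every
\begin{equation}
\rho'\ \ge\ \max\Big\{\frac{d^{10}\rho}{\Kc},\ \frac{d^6}{|\Ec|}\Big\}. \label{eq:rho}
\end{equation}
\end{lem}

The idea is to compare the solutions for two demands that share a column $\fb_k$. A vector of $E_k$ is then written in two ways, $v_a+v_b=v_a'+v_b'$, and the difference $v_a-v_a'=v_b'-v_b$ is available at both ends of the edge. If these differences are substantial, they form the new aligned family. If they are not, the two solutions can be intersected, which reduces their dependence on the demand. Doing so repeatedly contradicts Lemma~\ref{lem:fresh}.

\begin{proof}
Assume that no $(8B^4tw,\rho')$-aligned family exists. Put $x=tw\sigma$, so that $x\le d\sigma/8$. Label the $d$ matchings by the strings in $[B]^\Lambda$, and give each edge the label of its matching.

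{\it Step 1: Stages.} For $0\le i\le\Lambda$, a {\it stage of depth $i$} is a random tuple consisting of
\begin{itemize}
\item a random demand $\Fb$;
\item fixed parts $P_n\subseteq A\otimes Y_n$, where $P=(P_n)_n$ is independent of $\Fb$;
\item moving parts $Q_n^I\subseteq A\otimes Y_n$, one for each vertex $n$ and each $I\in[B]^i$;
\item a common part $G\subseteq\Omega$.
\end{itemize}
The {\it loss} of an edge $k$ whose label begins with $I$ is
\[
\epsilon_k=\dim\big(E_k\mid P_a+Q_a^I+P_b+Q_b^I+G\big).
\]
We require a stage to satisfy
\begin{subequations}
\begin{align}
\E\Big\|\sum_I\dim Q_n^I\Big\|&\le x, \label{eq:a}\\
\E\|\dim P_n\|&\le iB^2x/2, \label{eq:b}\\
\E\dim G&\le\big((2B^2)^i-1\big)B^2x/\rho', \label{eq:c}\\
\E\avg_k\epsilon_k&\le(2^i-1)\,\sigma/(8B). \label{eq:d}
\end{align}
\end{subequations}
By~\eqref{eq:tensor}, a stage of depth $0$ is given by $P_n=0$, $Q_n=V_n(\Fb)\otimes Y_n$ and $G=0$. Steps 2--5 build a stage of depth $i+1$ from a stage of depth $i<\Lambda$. All choices of subspaces are made by fixed deterministic rules, so every distribution below has finite support and rational probabilities.

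{\it Step 2: Resampling.} The {\it digit} of an edge is the $(i+1)$th letter of its label. Given $P$, a {\it run} is the following experiment.
\begin{enumerate}
\item Draw a random demand $\Fb^0$.
\item For each $c\in[B]$, form $\Fb^c$ by keeping the columns of $\Fb^0$ on the edges of digit $c$ and drawing all other columns afresh.
\item Independently for $c=0,\ldots,B$, draw moving parts $Q_n^{I,c}$ and a common part $G^c$ from their conditional distribution in the stage, given the fixed parts $P$ and the demand $\Fb^c$.
\end{enumerate}
Together with $P$, each of these $B+1$ samples is distributed as the stage. Let $\epsilon_k^c$ be the loss of edge $k$ in sample $c$.

Put $\widehat Y_n=P_n+\sum_{c=0}^B\sum_IQ_n^{I,c}$. Since $i<\Lambda\le B$,
\begin{equation}
\E\|\dim\widehat Y_n\|\le(iB^2/2+B+1)\,x\le B^3x. \label{eq:hat}
\end{equation}
Apply Lemma~\ref{lem:spread}(ii) with parameter $\rho'$ to the spaces $\widehat Y_a+\widehat Y_b$ and to $G^0+\cdots+G^B$. We obtain a subspace $G^*$ that contains every $G^c$ and satisfies
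\begin{equation}
\E\dim G^*\le(B+1)\,\E\dim G+B^3x/\rho'. \label{eq:gstar}
\end{equation}
Let $\pi:\Omega\to\Omega/G^*$ be the quotient map, and put $\delta_k=\dim(\pi\widehat Y_a\cap\pi\widehat Y_b)$.

{\it Step 3: The overlaps are small.} We claim that
\begin{equation}
\E\avg_k\delta_k<\sigma/(8B). \label{eq:delta}
\end{equation}
To see this, take the direct sum of the families $(\pi\widehat Y_n)_n$ over all outcomes of $P$ and the run, with multiplicities proportional to their probabilities. Its edge sums are $\rho'$-spread by the choice of $G^*$ and Lemma~\ref{lem:spread}(i). If~\eqref{eq:delta} failed, then by~\eqref{eq:hat} this direct sum would be an aligned family with first parameter $B^3x\cdot8B/\sigma=8B^4tw$. We assumed that there is no such family.

{\it Step 4: Intersecting the samples.} Define
\[
C_n^{I,c}=\pi(P_n+Q_n^{I,c})\quad(0\le c\le B),\qquad
\Delta_n^{I,c}=C_n^{I,0}\cap C_n^{I,c}\quad(1\le c\le B).
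\]
Consider an edge $k$ whose label begins with $Ic$, and omit the superscript $I$. Samples $0$ and $c$ have the same column $\fb_k$, and hence the same space $E_k$. So $\pi E_k$ has a subspace of codimension at most $\epsilon_k^0+\epsilon_k^c$ that lies in
\begin{equation}
(C_a^0+C_b^0)\cap(C_a^c+C_b^c). \label{eq:both}
\end{equation}
Consider the space of quadruples $(v_a,v_b,v_a',v_b')\in C_a^0\times C_b^0\times C_a^c\times C_b^c$ with $v_a+v_b=v_a'+v_b'$. The map $v_a+v_b$ sends it onto the space~\eqref{eq:both}. The map $v_a-v_a'=v_b'-v_b$ sends it into $\pi\widehat Y_a\cap\pi\widehat Y_b$, and so has rank at most $\delta_k$. On the kernel of the second map, $v_a\in\Delta_a^c$ and $v_b\in\Delta_b^c$. Therefore
\begin{equation}
\dim\big(\pi E_k\mid\Delta_a^{I,c}+\Delta_b^{I,c}\big)\ \le\ \epsilon_k^0+\epsilon_k^c+\delta_k. \label{eq:int}
\end{equation}

For each $n$ and $I$ we have the chain
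\[
\pi P_n\ \subseteq\ \Delta_n^{I,1}\ \subseteq\ \Delta_n^{I,1}+\Delta_n^{I,2}\ \subseteq\ \cdots\ \subseteq\ \sum_{c=1}^B\Delta_n^{I,c}\ \subseteq\ C_n^{I,0}.
\]
For $c\in[B]$, choose a complement for the $c$th inclusion, and lift it to a subspace $\widetilde Q_n^{I,c}\subseteq P_n+Q_n^{I,0}$ of the same dimension. The dimensions telescope, so
\begin{equation}
\sum_{c=1}^B\dim\widetilde Q_n^{I,c}\ \le\ \dim Q_n^{I,0}. \label{eq:tele}
\end{equation}
Put
\[
\widetilde P_n^c=P_n+\sum_{1\le c'<c}\ \sum_{I'}Q_n^{I',c'}.
\]
For $c'<c$ we have $\Delta_n^{I,c'}\subseteq C_n^{I,c'}\subseteq\pi\widetilde P_n^c$. It follows that $\Delta_n^{I,c}\subseteq\pi(\widetilde P_n^c+\widetilde Q_n^{I,c})$. By~\eqref{eq:int}, every edge $k$ whose label begins with $Ic$ satisfies
\begin{equation}
\dim\big(E_k\mid\widetilde P_a^c+\widetilde Q_a^{I,c}+\widetilde P_b^c+\widetilde Q_b^{I,c}+G^*\big)\ \le\ \epsilon_k^0+\epsilon_k^c+\delta_k. \label{eq:newloss}
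\end{equation}
The spaces $\widetilde P^c_n$ are determined by $P$ and samples $1,\ldots,c-1$. In those samples the columns of digit $c$ were drawn afresh. Hence, given $P$, the tuple $(\widetilde P_n^c)_n$ is independent of the columns of $\Fb^0$ of digit $c$.

{\it Step 5: The next stage.} Draw $P$, and perform $B$ runs that are independent given $P$. From the $c$th run keep the columns of $\Fb^0$ of digit $c$, the spaces $\widetilde P_n^c$ and $\widetilde Q_n^{I,c}$, and the space $G^*$. Define a new tuple as follows.
\begin{itemize}
\item The demand consists of the kept columns.
\item The fixed part at $n$ is the sum of the $B$ kept spaces $\widetilde P_n^c$.
\item The moving part $Q_n^{Ic}$ is the kept space $\widetilde Q_n^{I,c}$.
\item The common part is the sum of the $B$ kept spaces $G^*$.
\end{itemize}
By the last observation of Step 4 and the conditional independence of the runs, the new demand is a random demand independent of the new fixed parts.

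We check the four conditions at depth $i+1$. All runs have the same distribution, so~\eqref{eq:tele} gives~\eqref{eq:a}. The left side of~\eqref{eq:b} grows by at most $\sum_c(c-1)x\le B^2x/2$. By~\eqref{eq:gstar}, the new common part has mean dimension at most $2B^2\,\E\dim G+B^4x/\rho'$, which gives~\eqref{eq:c}. By~\eqref{eq:newloss} and~\eqref{eq:delta}, the new mean loss is at most twice the old one plus $\sigma/(8B)$, which gives~\eqref{eq:d}.

{\it Step 6: The last stage.} At depth $\Lambda$, the edges with a given label form a matching. Each pair $(n,I)$ is therefore used by at most one edge. Writing $I(k)$ for the label of $k$, we get from~\eqref{eq:a} that
\[
\E\avg_k\big(\dim Q_a^{I(k)}+\dim Q_b^{I(k)}\big)\ \le\ x/d\ \le\ \sigma/8 .
\]
Since $2^\Lambda=B$, the mean loss is at most $\sigma/8$ by~\eqref{eq:d}. Removing the moving parts thus leaves
\begin{equation}
\E\avg_k\dim(E_k\mid P_a+P_b+G)\ \le\ \sigma/4. \label{eq:last}
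\end{equation}
Using $\Lambda\le B\le d$ and $(2B^2)^\Lambda=Bd^2$ in~\eqref{eq:b} and~\eqref{eq:c}, we also have
\[
\E\|\dim P_n\|\le z:=\frac{d^4\sigma}{16},\qquad z+\sigma\le\frac{d^4\sigma}{8},\qquad \E\dim G\le\frac{d^6\sigma}{8\rho'} .
\]
Apply Lemma~\ref{lem:fresh} with $\nu=d^6/\rho'$, which is at most $|\Ec|$ by~\eqref{eq:rho}. By~\eqref{eq:rho} and $\Kc>d^{10}$, each of the three subtracted terms in~\eqref{eq:fresh} is at most $\sigma/8$. So the left side of~\eqref{eq:last} is at least $5\sigma/8$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}
Decreasing $j$ strengthens the conclusion, so let $j$ be the least positive integer with $(\Kc/d^{10})^j\ge|\Ec|$. Suppose that $16B^4t\le d^{1/j}$. For $0\le i\le j-1$, put
\[
w_i=32\,(8B^4t)^i,\qquad \rho_i=d^6\,(d^{10}/\Kc)^i .
\]
Since $B^4\ge16$, we have $8tw_i\le(16B^4t)^{i+1}\le d$. The minimality of $j$ gives $\rho_i\ge d^6/|\Ec|$.

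The family of Example~\ref{ex:trivial} is $(w_0,\rho_0)$-aligned. Applying Lemma~\ref{lem:amp} $j-1$ times gives a $(w_{j-1},\rho_{j-1})$-aligned family. For this family,
\[
\frac{tw_{j-1}}{d}+\frac{\rho_{j-1}|\Ec|}{\Kc}\ \le\ \frac18+\frac1{d^4}\ <\ 1,
\]
which contradicts~\eqref{eq:product}. This proves Proposition~\ref{prop:core}, and with it Theorem~\ref{thm:conv}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:ach}: Achievable Distributed Computing Scheme}
\label{sec:ach}
We again view workers as vertices and datasets as edges. The following example shows how the master decodes.

\begin{example}
Let six workers form a cycle, and let the edge from worker $n$ to worker $n+1$ carry a symbol $u_n$. Worker $n$ sends $u_{n-1}+u_n$, with indices modulo $6$. The master then knows each symbol up to the unknown $u_4$; for instance, it knows $u_1+u_4$. If $u_1$ appears in one of the demanded sums, the master uses $u_1+u_4$ in its place. The error involves only $u_4$, so worker $4$ can supply the correction. A single correction can cover many such errors in the same sum. We will arrange that, for each symbol position, a small set of workers can supply all the corrections.
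\end{example}

Put $\overline\Ksf=2\Kc+\Msf$. We need a graph whose edges are short and whose cycles all travel far. It is constructed in Appendix~\ref{app:graph}.

\begin{lem}
\label{lem:graph}
For all integers $\Msf\ge2$ and $\ell\ge8$, there are a simple bipartite $\Msf$-regular graph with at most $\Msf^{142\ell}$ vertices, and a real unit vector $\xi_n$ for each vertex $n$, such that
\begin{itemize}
\item[(i)] $\langle\xi_a,\xi_b\rangle=1-2/\ell$ for every edge $\{a,b\}$;
\item[(ii)] every cycle through a vertex $a$ contains a vertex $n$ with $\langle\xi_a,\xi_n\rangle\le1/2$.
\end{itemize}
\end{lem}

Call a pair $(\Theta,S)$ of vertex sets {\it good} for an edge $k$ if $\Theta$ contains both ends of $k$, and every cycle through $k$ that lies inside $\Theta$ meets $S$.

\begin{lem}
\label{lem:sets}
For the graph of Lemma~\ref{lem:graph}, there are a number $\gamma>0$ and distributions $\mu_1,\mu_2$ on vertex sets with the following properties.
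\begin{itemize}
\item[(i)] Every vertex $n$ satisfies $\gamma\,\mu_1\{\Theta:n\in\Theta\}\le18\,\overline\Ksf^{\,648/\ell}$ and $\mu_2\{S:n\in S\}\le1/\overline\Ksf$.
\item[(ii)] For every edge $k$ there is a distribution $\mathbb P_k$ on pairs $(\Theta,S)$ whose first marginal is at most $\gamma\mu_1$ pointwise and whose second marginal is $\mu_2$. Under $\mathbb P_k$, the pair is good for $k$ with probability at least $1-1/\overline\Ksf$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\lambda=(2\ln\overline\Ksf)^{1/2}$, $\tau=9\lambda$ and $\tau'=\tau/(1-2/\ell)$. Then $\lambda\ge3/2$, $\tau'\le4\tau/3$ and $\tau'^2-\tau^2\le8\tau^2/\ell$. Let $\mu_1$ and $\mu_2$ be the distributions of
\[
\Theta(z)=\{n:\langle\xi_n,z\rangle\ge\tau\},\qquad S(g)=\{n:\langle\xi_n,g\rangle\ge\lambda\},
\]
where $z$ and $g$ are standard Gaussian vectors. A vertex lies in $S(g)$ with probability at most $e^{-\lambda^2/2}=1/\overline\Ksf$.

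Fix an edge $k=\{a,b\}$. Write $\xi_b=(1-2/\ell)\xi_a+\alpha\zeta$, where $\alpha>0$ and $\zeta$ is a unit vector orthogonal to $\xi_a$. Let $\Pi$ be the orthogonal projection onto the plane spanned by $\xi_a$ and $\zeta$. Let $1/\gamma$ be the Gaussian probability of the event
\begin{equation}
\tau'\le\langle\xi_a,z\rangle\le\tau'+1,\qquad 0\le\langle\zeta,z\rangle\le1. \label{eq:rect}
\end{equation}
This probability does not depend on $k$. Let $\varphi$ be the standard normal density. Restricting the first coordinate to $[\tau',\tau'+1/\tau']$ gives $1/\gamma\ge0.34\,e^{-3/2}\varphi(\tau')/\tau'$. A vertex lies in $\Theta(z)$ with probability at most $\varphi(\tau)/\tau$. Hence
\[
\gamma\,\mu_1\{\Theta:n\in\Theta\}\ \le\ 18\,e^{(\tau'^2-\tau^2)/2}\ \le\ 18\,e^{4\tau^2/\ell}=18\,\overline\Ksf^{\,648/\ell},
\]
which proves (i).

For (ii), draw a standard Gaussian $g$. Let $z$ agree with $g$ on the orthogonal complement of the plane, and draw $\Pi z$ independently from the Gaussian distribution conditioned on~\eqref{eq:rect}. Let $\mathbb P_k$ be the distribution of $(\Theta(z),S(g))$. Its marginals are as claimed, and $a,b\in\Theta(z)$.

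With probability $1-e^{-\lambda^2/2}$, the Euclidean length of $\Pi g$ is at most $\lambda$. Suppose this holds, and take a cycle through $k$ inside $\Theta(z)$. It has a vertex $n$ with $\langle\xi_a,\xi_n\rangle\le1/2$, and
\[
\langle\xi_n,g\rangle=\langle\xi_n,z\rangle-\langle\xi_n,\Pi z\rangle+\langle\xi_n,\Pi g\rangle
\ \ge\ \tau-\frac{\tau'+1}{2}-1-\lambda\ \ge\ 2\lambda-\frac32\ \ge\ \lambda .
\]
Thus $n\in S(g)$, and the pair is good for $k$.
\end{proof}

We first describe the scheme on one copy of this graph. Terms written $O(1)$ are bounded independently of $\Lsf$.

\paragraph{Data assignment phase}
Each edge is a dataset and is assigned to its two ends. Let $\operatorname{sgn}(n)$ be $+1$ on one side of the bipartition and $-1$ on the other.

\paragraph{Computing phase}
Write $W_k=(W_{k,1},\ldots,W_{k,\Lsf})$. Attach a vertex set $S_i$ to each position $i\in[\Lsf]$, by giving each set $S$ to $\lfloor\Lsf\mu_2(S)\rfloor$ positions and the empty set to the rest. For each vertex set $\Theta$, create $\lceil\Lsf\gamma\mu_1(\Theta)\rceil$ {\it slots} $s$ with $\Theta_s=\Theta$.

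For each edge $k$, choose a partial matching between positions and slots. For every pair $(\Theta,S)$ that is good for $k$, match $\lfloor\Lsf\,\mathbb P_k(\Theta,S)\rfloor$ positions having $S_i=S$ with slots having $\Theta_s=\Theta$. By the marginal conditions in Lemma~\ref{lem:sets}(ii), there are enough positions and slots. At most $\Lsf/\overline\Ksf+O(1)$ positions remain unmatched. Put $u_{k,s}=W_{k,i}$ if $s$ is matched with $i$ for the edge $k$, and $u_{k,s}=0$ if $s$ is unmatched.

Worker $n$ sends the unmatched symbols of its own messages. For every slot $s$ with $n\in\Theta_s$, it sends
\[
X_{n,s}=\operatorname{sgn}(n)\sum_{k\ni n}u_{k,s}.
\]
It also sends the two correction vectors defined in~\eqref{eq:corr} below.

\paragraph{Decoding phase}
Only edges inside $\Theta_s$ can have $u_{k,s}\ne0$. For $\Gamma\subseteq\Theta_s$, the sum $\sum_{n\in\Gamma}X_{n,s}$ is therefore a signed sum of the $u_{k,s}$ over the edges between $\Gamma$ and $\Theta_s\setminus\Gamma$. In particular $\sum_{n\in\Theta_s}X_{n,s}=0$, so the master can restore the slot symbols of one straggler. Each unmatched symbol is sent by both ends of its edge, so the master has these too.

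Fix a position $i$. Let $k=\{a,b\}$ be an edge with no end in $S_i$, for which $i$ is matched with a slot $s$. Let $\Gamma$ be the component of $a$ in the graph induced on $\Theta_s\setminus S_i$, with $k$ deleted. Since $(\Theta_s,S_i)$ is good for $k$, we have $b\notin\Gamma$. Every edge other than $k$ between $\Gamma$ and $\Theta_s\setminus\Gamma$ has an end in $S_i$. So the master knows $W_{k,i}$ up to a linear function of the messages on edges that meet $S_i$. Consequently,
\[
\sum_k\fb_kW_{k,i}=(\text{a vector known to the master})+\sum_{k:\ k\cap S_i\ne\emptyset}\psi_{k,i}(W_k),
\]
where the $\psi_{k,i}:\mathbb F_\qsf^\Lsf\to\mathbb F_\qsf^{\Kc}$ are linear maps determined by $\Fb$ and the design.

Charge each term $\psi_{k,i}(W_k)$ to one end of $k$ in $S_i$. For $k\ni n$, let the vector ${\bf c}_{n,k}$ have one block of $\Kc$ symbols for each $i$ with $n\in S_i$. The block is $\psi_{k,i}(W_k)$ if that term is charged to $n$, and is zero otherwise. Pad all these vectors with zeros to length $\Kc\lceil\Lsf/\overline\Ksf\rceil$. The correction vectors of worker $n$ are
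\begin{equation}
{\bf c}_n=\sum_{k\ni n}{\bf c}_{n,k},\qquad {\bf c}'_n=\sum_{k=\{n,n'\}}{\bf c}_{n',k}. \label{eq:corr}
\end{equation}
Both depend only on its own messages. The vectors ${\bf c}_n$ supply the missing sum for every position $i$. The sum of the ${\bf c}_n$ over one side of the graph equals the sum of the ${\bf c}'_n$ over the other side. Hence the vector ${\bf c}_n$ of one straggler can be restored, and decoding is exact.

\paragraph{Communication cost}
By Lemma~\ref{lem:sets}(i), for large $\Lsf$ each worker satisfies
\[
\frac{\Tsf_n}{\Lsf}\ \le\ 18\,\overline\Ksf^{\,648/\ell}+\frac{\Msf+2\Kc}{\overline\Ksf}+\frac{O(1)}{\Lsf}\ \le\ 20\,\overline\Ksf^{\,648/\ell}.
\]
Now consider a general system, and let $\ell=\lfloor\log\Ksf/(150\log\Msf)\rfloor$.

If $\ell<8$, use the cyclic assignment and send everything uncoded. The cost is at most $\Nsf\Msf$. This meets the bound of the theorem for $C\ge1200$, because $\log\Msf/\log\Ksf>1/1200$.

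If $\ell\ge8$, let $N_1\le\Msf^{142\ell}$ be the number of vertices of the graph. Then $\Nsf\ge\Ksf/\Msf\ge2\Msf N_1$. Divide the workers into groups of size $N_1$ and one last group whose size lies in $[N_1,2N_1)$. Give each group its own datasets, $\Msf/2$ per worker. The last group uses the cyclic assignment and sends everything uncoded, at a cost of at most $2N_1\Msf\le\Nsf$. Every other group runs the scheme above, and the master adds up the results. The total cost is at most $21\Nsf\,\overline\Ksf^{\,648/\ell}$. Finally, $\ell\ge\frac89\log\Ksf/(150\log\Msf)$, so $648/\ell\le1.1\times10^5\log\Msf/\log\Ksf$. \hfill$\square$

\section{Conclusion}
\label{sec:concl}
We studied linear schemes with two copies per dataset, over all assignments and message lengths. For $\Kc\ge\Ksf/\Nsf$, the optimal cost per worker is $\Msf^{\Theta(\log\Kc/\log\Ksf)}$, up to a factor $2^{O(\sqrt{\log\Msf})}$. The cyclic assignment can be polynomially above this value, and the cut-set bound can be polynomially below it.

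Three questions remain open. The first is the exact constant in the exponent. The second is the case of three or more copies, where the difference of two solutions gives a linear dependence among several subspaces. Unlike an intersection, such a dependence cannot be carried through the tensor product~\eqref{eq:tensor}. The third is whether nonlinear schemes can beat Theorem~\ref{thm:conv}.

\appendices

\section{Proofs of Corollary~\ref{cor:main} and Proposition~\ref{prop:cut}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Summing the dimensions in~\eqref{eq:sub} over $k$, for a demand with nonzero columns, gives $3\Rsf\Msf\ge\Ksf$. So $\Rlin\ge\Nsf/6$, which implies the lower bound when $\Msf<2^{21}$.

Otherwise put $\Msf_0=(\Msf/2)^{1/20}\ge2$ and $j=\lceil2/\beta\rceil\le3/\beta$. Since $\Msf/2\le\Kc$, both $\Msf_0^{10}$ and $\Ksf^{1/j}$ are at most $\sqrt{\Kc}$. Theorem~\ref{thm:conv} therefore applies, and $\Msf_0^{1/j}\ge\Msf^{\beta/60}/2$.

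For the upper bound, if $\Kc\ge2$ then $2\Kc+\Msf\le4\Kc\le\Kc^3$, and Theorem~\ref{thm:ach} gives the claim. If $\Kc=1$ then $\Msf=2$, and uncoded transmission costs at most $2\Nsf$. The last assertion follows from the two bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Split the workers into two sides of size $v=\Nsf/2$. Let the datasets be the edges of $\Msf$ independent uniform perfect matchings between the sides. For $1\le s\le v/(3\Msf^2)$, the probability that some $s$ workers on each side span at least $4s$ edges is at most
\[
\binom vs^2\binom{\Msf s}{4s}\Big(\frac sv\Big)^{4s}\ \le\ \Big(\frac{e^6\Msf^4s^2}{256\,v^2}\Big)^s\ \le\ 5^{-s}.
\]
These probabilities sum to less than $1$, so we may fix an assignment for which none of the events occurs.

Let $1\le|\mathcal S|\le\Kc$, and let $s$ be the larger of the numbers of workers that $\mathcal S$ meets on the two sides. Then $s\le\Kc\le v/(3\Msf^2)$, so $|\mathcal S|<4s$. The set $\mathcal S$ meets at least $s+1$ workers, and at least $s$ of them are in $\mathcal A$. Thus $\Tsf_n=4\Lsf$ satisfies~\eqref{eq:cut} for $\mathcal S$. For a larger set, apply this to a subset of size $\Kc$.
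\end{proof}

\section{Proof of Lemma~\ref{lem:red}}
\label{app:red}
Fix $\mathcal A=[\Nr]$. Take a linear scheme of cost at most $\Rsf$ with error probability at most $1/4$ and $\qsf-1>2^{3\Nsf\Ksf+3}$.

Suppose that, for some $\Fb$, the answers of $\mathcal A$ do not determine the demanded value. Given the answers, that value is then uniform on a coset of a nonzero subspace, so the master errs with probability at least $1/2$. Hence the answers determine the demanded value for at least half of all $\Fb$.

There are at most $2^{\Nsf\Ksf}$ assignments. So for one of them, the set $\mathcal F$ of matrices that can be computed exactly from linear answers of lengths $(\Tsf_n)_{n\in\mathcal A}$ has density $\eta\ge2^{-\Nsf\Ksf-1}$. Fix this assignment.

The set $\mathcal F$ is closed under multiplication by nonzero scalars of $\mathbb F_\qsf$. The Fourier coefficients of its indicator function, on the additive group of matrices, are therefore equal at the $\qsf-1$ nonzero multiples of any nonzero frequency. By Parseval's identity their squared moduli sum to $\eta$. So each nontrivial coefficient has modulus at most $\sqrt{\eta/(\qsf-1)}$. The threefold convolution of the indicator is thus everywhere at least
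\[
\eta^3-\eta\sqrt{\eta/(\qsf-1)}\ >\ 0 .
\]
Every matrix is consequently a sum of three members of $\mathcal F$.

For $\Fb\in\mathcal F$, the demanded value equals $\sum_{n\in\mathcal A}\phi_n(X_n)$ for some $\mathbb F_p$-linear maps $\phi_n$ into $A$. The image of $\phi_n$ has dimension at most $\Tsf_nh/\Lsf$. Setting all messages except $W_k$ to zero shows that $\fb_kH$ lies in the sum of these images over the workers $n\in\mathcal A$ with $k\in\mathcal Z_n$.

For an arbitrary $\Fb$, write it as a sum of three members of $\mathcal F$, and let $V_n(\Fb)$ be the sum of the three corresponding images. Take $t_n=3\Tsf_n/\Lsf$ for $n\in\mathcal A$. For $n\notin\mathcal A$, take $t_n=0$ and $V_n(\Fb)=0$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:graph}}
\label{app:graph}
By a theorem of Erd\H os and Sachs~\cite{es}, for $\Msf\ge2$ and $g\ge3$ there is an $\Msf$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(\Msf-1)^i\le4\Msf^{g-2}$ vertices. Take $g=\ell+1$ and pass to the bipartite double cover. This gives a bipartite $\Msf$-regular graph $\mathcal G_0$ of girth greater than $\ell$ with at most $\Msf^{\ell+2}$ vertices.

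Let $D=\ell\lceil200\ln\Msf\rceil$, and divide $[D]$ into blocks of size $\ell$. Give each edge $k$ of $\mathcal G_0$ a vector ${\bf s}_k\in\mathbb F_2^D$ with exactly one $1$ in each block, placed uniformly and independently.

Along a path of length $\ell$, the sum of these vectors has expected weight
\[
\frac D2\big(1-(1-2/\ell)^\ell\big)\ \ge\ 0.43D .
\]
The weight depends on $D$ independent choices, each of which changes it by at most $2$. By the bounded differences inequality~\cite{mcd}, the weight is at most $D/4$ with probability at most $\exp(-2(0.18D)^2/(4D))\le e^{-D/62}$. There are at most $\Msf^{3\ell}<e^{D/62}$ such paths. We may therefore fix the vectors so that every such sum has weight greater than $D/4$.

Form the graph with vertices $(v,{\bf x})$, where $v\in\mathcal G_0$ and ${\bf x}\in\mathbb F_2^D$. For each edge $k=\{v,v'\}$ of $\mathcal G_0$, join $(v,{\bf x})$ to $(v',{\bf x}+{\bf s}_k)$. This graph is simple, bipartite and $\Msf$-regular, and it has at most $\Msf^{\ell+2}2^D\le\Msf^{142\ell}$ vertices. Put
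\[
\xi_{(v,{\bf x})}=D^{-1/2}\big((-1)^{x_1},\ldots,(-1)^{x_D}\big).
\]
Each ${\bf s}_k$ has weight $D/\ell$, which gives (i).

A cycle in the new graph projects to a closed non-backtracking walk in $\mathcal G_0$. By the girth condition, this walk has more than $\ell$ steps, and any $\ell$ consecutive steps form a path. So $\ell$ steps along the cycle from $a$ lead to a vertex $n$ whose binary vector differs from that of $a$ in more than $D/4$ coordinates. Then $\langle\xi_a,\xi_n\rangle<1/2$, which gives (ii). \hfill$\square$

\end{document}
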